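# CONVEX APPROXIMATIONS WITH RISING LEVELS FOR DC PROGRAMMING: STATIONARITY WITHOUT A CONSTRAINT QUALIFICATION AT ALMOST EVERY RIGHT-HAND SIDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $f=f_0+f_1-f_2$ over a closed convex set $K$ subject to $g_i-h_i\le b$, where $f_0$ has a Lipschitz gradient and the other functions are continuous and convex. Gu, Xiao and Zhang proved that an accumulation point of their convex approximations method is stationary if a Slater condition holds there. We arrange the steps of their method along rising constraint levels. The starting point must be feasible for $b=0$, and it is fixed independently of $b$, as are all other choices. The resulting feasible descent method keeps their guarantee for every $b>0$. For almost every $b>0$, all its accumulation points are stationary with no constraint qualification. If $K$ is polyhedral and each $g_i$ is a finite maximum of convex functions with Lipschitz gradients, the exceptional values of $b$ have zero $\frac12$-dimensional Hausdorff measure, and this exponent is sharp. If $f$ is bounded below, then for all but a prescribed fraction of the $b$ in an interval $(0,\delta]$, $O(\varepsilon^{-2}\log(1/\varepsilon))$ subproblems give an $\varepsilon$-stationary point whose multipliers are bounded independently of $\varepsilon$ and of the dimension. An example shows that the original method can converge to a nonstationary point for every $b\in(0,1]$.

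*2020 Mathematics Subject Classification.* Primary: 90C26, 90C46; Secondary: 65K05, 28A78.

*Key words and phrases.* DC programming, convex approximation, constraint qualification, monotonicity trick, Hausdorff measure.

## 1. Introduction

Let $\mathcal X$ be a real Hilbert space, of finite or infinite dimension. For a real parameter $b$, consider the DC program
$$
\begin{aligned}
\min\quad & f(x)=f_0(x)+f_1(x)-f_2(x)\\
\text{s.t.}\quad & G_i(x):=g_i(x)-h_i(x)\le b,\quad i=1,\dots,p,\\
& x\in K .
\end{aligned}\tag{$P_b$}
$$
Throughout, $\nabla f_0$ is Lipschitz continuous with constant $L>0$, the functions $f_1,f_2,g_i,h_i:\mathcal X\to\mathbb R$ are continuous and convex, and $K$ is closed and convex. We write $\Phi(b)$ for the feasible set, fix a point $x^0\in\Phi(0)$, and consider $b>0$. A DC program with a strictly feasible starting point takes this form after a constant is added to the $g_i$. In many applications the level $b$ is chosen by the modeller, and we mention two of them.

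**1.1. Chance constrained programs.** Hong, Yang and Zhang [12] approximate the constraint $\Pr\{c(x,\xi)>0\}\le b$, with $c$ convex in $x$, by
$$
t^{-1}\mathbb E[t+c(x,\xi)]_+-t^{-1}\mathbb E[c(x,\xi)]_+\le b ,
$$
where $t>0$ is small. Here $b$ is the admissible risk. For a general distribution, the two expectations need be neither smooth nor semialgebraic.

**1.2. Relaxed rank and equality constraints.** An $m\times n$ matrix $X$ with $m\le n$ has rank at most $r$ exactly when its Ky Fan norms satisfy $\|X\|_{(m)}-\|X\|_{(r)}\le0$. Such a constraint has no strictly feasible point, and the same is true of an equality written as two inequalities. One therefore replaces $0$ by a tolerance $b>0$.

Gu, Xiao and Zhang [11] proposed an inexact subgradient-based convex approximations method (ISCA) for DC programs in finite dimensions. It linearizes $f_0$, $f_2$ and the $h_i$, solves the resulting convex problem approximately, and performs a line search. Their main result [11, Theorem 3.7] states that an accumulation point is stationary if the constraints linearized at that point satisfy Slater's condition. (The hypothesis is phrased through a relative interior, but the proof uses a strictly feasible point. Example 1 below shows that a nonempty relative interior is not enough.)

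Related results also rest on a constraint qualification. Pang, Razaviyayn and Alvarado [16] reach B-stationary points under a pointwise Slater condition, when the subtracted functions are finite maxima of smooth functions. Bolte and Pauwels [6] and Yu, Pong and Lu [20] prove convergence of the whole sequence for smooth constraints, under the Mangasarian–Fromovitz condition and a Kurdyka–Łojasiewicz inequality. Liu and Pan [14] weaken the former to a bounded multiplier property. Without a qualification one obtains Fritz John points [13], or approximate KKT conditions with possibly unbounded multipliers [1].

For sufficiently smooth data [17], and for smooth semialgebraic data [5], theorems of Sard type supply a qualification for almost every right-hand side. In the semialgebraic case only finitely many levels are exceptional. This route is closed for general DC functions, because Sard's theorem fails for them [19]. It also gives no dimension-free bound on the multipliers.

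We show that the qualification can nevertheless be dropped for almost every $b$, if the steps of ISCA are arranged along rising levels in a way that does not depend on $b$. For the modified method we prove the following.

- For every $b>0$, the conclusion of [11] holds under the Slater condition. For almost every $b>0$, all accumulation points are stationary with no further assumption (Theorem 3.7).
- If $K$ is polyhedral and the $g_i$ are finite maxima of convex functions with Lipschitz gradients, the exceptional set has zero $\frac12$-dimensional Hausdorff measure, whatever the $h_i$ and the dimension (Theorem 3.7). The exponent cannot be lowered (Example 2).
- Under the finite maximum structure of [16], a variant reaches B-stationary points outside an exceptional set of the same size (Corollary 3.8).
- If $f$ is bounded below, then for most $b$ there are explicit dimension-free bounds on the work and on the multipliers (Theorem 3.9).

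A modification is necessary: Example 1 shows that ISCA itself, from one fixed starting point, can fail for every $b\in(0,1]$.

Several ideas come from earlier work. Clarke [9] used the almost everywhere differentiability of the optimal value to obtain multipliers at *global* minimizers, and the same principle underlies Struwe's monotonicity trick [18]. Rising levels are used by Boob, Deng and Lan [7], under a constraint qualification. Keeping one point for each constraint level resembles a filter [10]. Our contribution is an arrangement that makes the limit value of a *local* method monotone in $b$, and that lets the slope of this value control the multipliers at every accumulation point.

Section 2 collects the tools. Section 3 presents the method and its analysis. Section 4 contains the two examples.

## 2. Preliminaries

We use the following facts on a continuous convex function $\varphi:\mathcal X\to\mathbb R$, together with the subdifferential rules for sums and finite maxima [3]. The function $\varphi$ is locally Lipschitz. The set $\partial\varphi(x)$ is nonempty and weakly compact, and its support function is the directional derivative $\varphi'(x;\cdot)$. If $x^k\to x$ and $v^k\in\partial\varphi(x^k)$, then $\{v^k\}$ is bounded and its weak subsequential limits belong to $\partial\varphi(x)$. We also use that a solvable convex program with finitely many inequality constraints and a Slater point has Lagrange multipliers [15, Section 8.3].

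The normal cone to $K$ is denoted by $N_K$. Accumulation points are taken in the norm topology. An inequality between the vector $G(x)$ and a number is understood componentwise.

**Lemma 2.1** (Lebesgue). *A nonincreasing real function $F$ on an interval is differentiable almost everywhere, and $\int_a^c|F'|\le F(a)-F(c)$ for all $a<c$ in that interval.*

**Definition 2.2.** For $E\subset\mathbb R$, let
$$
\operatorname{var}(E):=\sup\Big\{\sum_{j=1}^{r-1}\sqrt{b_{j+1}-b_j}\ :\ b_1<\dots<b_r,\ \ b_j\in E\Big\}.
$$
The *gaps* of a compact set $E$ are the bounded components of $\mathbb R\setminus E$.

Sets of this kind occur as critical values of functions of one variable [2]. The next lemma is essentially due to Besicovitch and Taylor [4]. We write $\mathcal H^{1/2}$ for the $\frac12$-dimensional Hausdorff measure.

**Lemma 2.3.** *If $\operatorname{var}(E)<\infty$, then the closure of $E$ is a compact Lebesgue null set, the lengths $\ell_j$ of its gaps satisfy $\sum_j\sqrt{\ell_j}<\infty$, and $\mathcal H^{1/2}(E)=0$.*

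*Proof.* The set is bounded, and passing to the closure does not change $\operatorname{var}(E)$. So let $E$ be compact and nonempty. A maximal $r$-separated subset has at most $1+\operatorname{var}(E)/\sqrt r$ points, and as many intervals of length $2r$ cover $E$. Letting $r\downarrow0$ shows that $E$ is null. Taking endpoints of gaps as the $b_j$ gives $\sum_j\sqrt{\ell_j}\le\operatorname{var}(E)$.

Delete the first $N$ gaps from $[\min E,\max E]$. The remaining closed intervals cover $E$. Since $E$ is null, the length of each is the sum of the lengths of the gaps it contains. By subadditivity, the square roots of their lengths add up to at most $\sum_{j>N}\sqrt{\ell_j}$, which tends to zero. ∎

## 3. Convex approximations with rising levels

We first introduce an approximate form of stationarity, and then describe and analyze the method.

### 3.1. Optimality conditions

Let $x\in K$, $v\in\partial f_2(x)$, and $V=(V_1,\dots,V_p)$ with $V_i\in\partial h_i(x)$. Define the convex functions
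$$
q_{x,v}(z):=\langle\nabla f_0(x)-v,z-x\rangle+f_1(z)-f_1(x),\qquad
G^i_{x,V}(z):=g_i(z)-h_i(x)-\langle V_i,z-x\rangle .
$$
Then $G^i_{x,V}\ge G_i$, with equality at $x$. Stationarity has the same meaning as in [11].

**Definition 3.1.** A point $x\in\Phi(b)$ is *stationary* for $(P_b)$ if there are $v,V$ as above and $\lambda\in\mathbb R^p_+$ such that $\lambda_i(G_i(x)-b)=0$ for all $i$ and
$$
0\in\nabla f_0(x)+\partial f_1(x)-v+\sum_i\lambda_i\big(\partial g_i(x)-V_i\big)+N_K(x).\tag{1}
$$

**Definition 3.2.** Let $x\in K$ and $\varepsilon\ge0$. A triple $(v,V,\lambda)$, with $v,V$ as above and $\lambda\in\mathbb R^p_+$, is an *$\varepsilon$-certificate* at $x$ for $(P_b)$ if
$$
q_{x,v}(z)+\sum_i\lambda_i\big(G^i_{x,V}(z)-b\big)\ge-\varepsilon\|z-x\|-\varepsilon^2\qquad\forall z\in K.\tag{2}
$$
A point of $\Phi(b)$ that has an $\varepsilon$-certificate is *$\varepsilon$-stationary*.

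At a feasible point, taking $z=x$ gives $0\le\sum_i\lambda_i(b-G_i(x))\le\varepsilon^2$. For $\varepsilon=0$, condition (2) therefore says that complementarity holds and that $x$ minimizes the left side over $K$. So $0$-stationarity is the same as stationarity.

If $K=\mathcal X$, $f_1=0$ and each $\nabla g_i$ is $L_g$-Lipschitz, then an $\varepsilon$-stationary point satisfies the unscaled estimate
$$
\Big\|\nabla f_0(x)-v+\sum_i\lambda_i(\nabla g_i(x)-V_i)\Big\|\le\varepsilon\Big(1+\sqrt{2L_g\|\lambda\|_1}\Big).\tag{3}
$$
Indeed, let $r\neq0$ be the vector on the left. Taking $z=x-tr/\|r\|$ in (2) gives $\|r\|-\varepsilon\le\varepsilon^2/t+L_g\|\lambda\|_1t/2$ for all $t>0$, and it remains to minimize over $t$.

**Lemma 3.3.** *Let $(v^k,V^k,\lambda^k)$ be an $\varepsilon_k$-certificate at $x^k$ for $(P_b)$. Suppose that $x^k\to\bar x$, $\lambda^k\to\lambda$, $\varepsilon_k\to\varepsilon$, and $(v^k,V^k)\to(v,V)$ weakly. Then $(v,V,\lambda)$ is an $\varepsilon$-certificate at $\bar x$.*

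*Proof.* We have $\bar x\in K$, and $v$ and the $V_i$ are subgradients at $\bar x$. For fixed $z$, every term of (2) converges. ∎

The following assumption is used only where it is named. It places no restriction on $f_1$, $f_2$ or the $h_i$.

**Assumption 1.** The set $K$ is polyhedral, and each $g_i$ is the maximum of finitely many convex functions with Lipschitz gradients.

**Lemma 3.4.** *Let $\bar x\in\Phi(b)$. Suppose that $(v,V,\lambda^l)$ is an $\varepsilon_l$-certificate at $\bar x$ for each $l$, where $(v,V)$ is fixed and $\varepsilon_l\to0$.*

*(i) If $\Lambda:=\liminf_l\|\lambda^l\|_1<\infty$, then $\bar x$ is stationary, with $\|\lambda\|_1\le\Lambda$.*

*(ii) If Assumption 1 holds and $\varepsilon_l^2\|\lambda^l\|_1\to0$, then $\bar x$ is stationary.*

*Proof.* Part (i) follows from Lemma 3.3.

For (ii), suppose that $\bar x$ is not stationary. Then $\varepsilon_l>0$ for all $l$. Put $I=\{i:G_i(\bar x)=b\}$ and
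$$
A=\nabla f_0(\bar x)-v+\partial f_1(\bar x),\qquad
Q=N_K(\bar x)+\sum_{i\in I}\mathbb R_+\big(\partial g_i(\bar x)-V_i\big).
$$
The convex cone $Q$ is finitely generated, hence closed, and $A$ is convex and weakly compact. Thus $A+Q$ is closed and convex, and it does not contain $0$. By strict separation there is a unit vector $w$ with
$$
\sup_{\xi\in A}\langle\xi,w\rangle<0,\qquad \langle\zeta,w\rangle\le0\quad\forall\zeta\in Q .
$$
In particular, $w$ is tangent to $K$ at $\bar x$, and $g_i'(\bar x;w)\le\langle V_i,w\rangle$ for $i\in I$. By Assumption 1 there are $c,C>0$ such that, for all small $t>0$,
$$
\bar x+tw\in K,\qquad q_{\bar x,v}(\bar x+tw)\le-2ct,\qquad G^i_{\bar x,V}(\bar x+tw)-b\le Ct^2\quad(1\le i\le p).
$$
For large $l$ we have $\varepsilon_l\le c$, so (2) gives $C\|\lambda^l\|_1t^2\ge ct-\varepsilon_l^2$ for these $t$. The choice $t=2\varepsilon_l^2/c$ yields $\varepsilon_l^2\|\lambda^l\|_1\ge c^2/(4C)$, a contradiction. ∎

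### 3.2. Algorithm

Fix $\sigma,\rho\in(0,1)$, $\underline\alpha\in(0,1]$ and $0<\nu\le\bar\nu$. Fix also selections $v(x)\in\partial f_2(x)$ and $V_i(x)\in\partial h_i(x)$. The building block is one iteration of ISCA at a level $a$, with the accuracy required in [11, Theorem 3.7]. We keep the step length at most $1$ in order to preserve feasibility.

**The step $T(x,a)$.** Let $x\in K$ satisfy $G(x)<a$, and put $v=v(x)$, $V=V(x)$.

(a) Choose a self-adjoint operator $M$ with $\nu I\preceq M\preceq\bar\nu I$, and a number $\alpha^0\in[\underline\alpha,1]$.

(b) Solve approximately the convex problem
$$
\min\Big\{q_{x,v}(y)+\tfrac12\langle y-x,M(y-x)\rangle\ :\ y\in K,\ \ G^i_{x,V}(y)\le a\ \ \forall i\Big\}.
$$
More precisely, find a feasible $y=x+d$, a vector $\lambda\ge0$ with $\lambda_i(G^i_{x,V}(y)-a)=0$ for all $i$, and a residual $e$ such that
$$
e\in\partial q_{x,v}(y)+\sum_i\lambda_i\partial G^i_{x,V}(y)+N_K(y)+Md,\qquad\|e\|\le\tfrac\nu2\|d\|.\tag{4}
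$$

(c) Put $\Delta=q_{x,v}(y)$. Let $\alpha$ be the first of $\alpha^0,\rho\alpha^0,\rho^2\alpha^0,\dots$ with $f(x+\alpha d)\le f(x)+\sigma\alpha\Delta$. Return $T(x,a)=x+\alpha d$.

The subproblem is strongly convex and $x$ is a Slater point for it. Its exact solution therefore satisfies (4) with $e=0$, so (b) can always be carried out. Define
$$
\gamma:=\sigma\min\Big\{\underline\alpha,\ \frac{\rho\nu(1-\sigma)}{L}\Big\},\qquad
\kappa:=\frac1\gamma\max\Big\{3,\ \frac{9\bar\nu^2}{2\nu}\Big\}.
$$

**Lemma 3.5.** *Let $x\in K$ and $G(x)\le a-s$ with $s>0$. Then the line search terminates, $T(x,a)\in\Phi(a)$, and $D:=f(x)-f(T(x,a))\ge0$. Moreover, for every $b\le a+2s$, the triple $(v,V,\lambda)$ is a $\sqrt{\kappa D}$-certificate at $x$ for $(P_b)$, and*
$$
\|\lambda\|_1\le\frac{D}{\gamma s}.
$$

*Proof.* Let $\mathcal L_a(z)=q_{x,v}(z)+\sum_i\lambda_i(G^i_{x,V}(z)-a)$. Complementarity gives $\mathcal L_a(y)=\Delta$. By (4) and convexity, for all $z\in K$,
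$$
\mathcal L_a(z)\ge\Delta+\langle e-Md,z-y\rangle\ge\Delta+\tfrac\nu2\|d\|^2-\tfrac32\bar\nu\|d\|\,\|z-x\|.\tag{5}
$$
Since $\mathcal L_a(x)\le-s\|\lambda\|_1$, taking $z=x$ gives
$$
-\Delta\ge\tfrac\nu2\|d\|^2+s\|\lambda\|_1.\tag{6}
$$
For $\alpha\in(0,1]$, the Lipschitz continuity of $\nabla f_0$, the convexity of $f_1,f_2$, and (6) imply
$$
f(x+\alpha d)-f(x)\le\alpha\Delta+\tfrac L2\alpha^2\|d\|^2\le\alpha\Delta\,(1-L\alpha/\nu).
$$
Hence every trial step $\alpha\le\nu(1-\sigma)/L$ is accepted, and
$$
D\ge-\gamma\Delta\ge0.\tag{7}
$$
Both $x$ and $y$ are feasible for the convex subproblem, and so is $x+\alpha d$. As $G_i\le G^i_{x,V}$, this point lies in $\Phi(a)$.

By (6) and (7), $s\|\lambda\|_1\le D/\gamma$ and $\|d\|^2\le2D/(\gamma\nu)$. If $b\le a+2s$, the left side of (2) is at least $\mathcal L_a(z)-2s\|\lambda\|_1$. By (5), it is therefore at least
$$
-\frac{3D}\gamma-\Big(\frac{9\bar\nu^2D}{2\gamma\nu}\Big)^{1/2}\|z-x\|\ \ge\ -\kappa D-\sqrt{\kappa D}\,\|z-x\|.\qquad∎
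$$

The method fills a table whose entry $x_{k,m}$ is the point found in round $k$ for the level $m2^{-k}$. By convention, $x_{k,m}=x^0$ if $k=0$ or $m\le0$.

**Algorithm RL-ISCA** (rising levels, for a given $b>0$)

**Step 0.** Take $x^0\in\Phi(0)$ and set $k=1$.

**Step 1.** Set $m_k(b)=\lfloor2^kb\rfloor-1$.

**Step 2.** For $m=1,\dots,m_k(b)$ in turn, compute $T(x,m2^{-k})$ from each of the base points
$$
x=x_{k-1,\lfloor(m-1)/2\rfloor}\qquad\text{and}\qquad x=x_{k,\,m-2^l}\quad(l=0,1,\dots;\ 2^l\le m).
$$
Let $x_{k,m}$ be a result with the smallest value of $f$.

**Step 3.** Output $x^k(b)=x_{k,m_k(b)}$, increase $k$ by one, and return to Step 1.

The choices made in $T$, and the breaking of ties, may follow any rule that depends on the base point and on $k,m,l$. **Neither this rule nor $x^0$ may depend on $b$.** Step 2 then defines a single infinite table $(x_{k,m})$, and the run for a given $b$ computes the part with $m\le m_k(b)$. This part is self-contained, because
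$$
\Big\lfloor\frac{m_{k+1}(b)-1}2\Big\rfloor=m_k(b).\tag{8}
$$
The remaining entries are used only in the analysis. For $k\ge1$ write $F_k(b):=f(x^k(b))$.

**Lemma 3.6.** *The table is well defined, and $x_{k,m}\in\Phi(m2^{-k})$ for $m\ge0$. Furthermore:*

*(i) $F_k(b)$ is nonincreasing in $k$ and in $b$.*

*(ii) Let $2^kb\ge1$, and let $s=2^{l-k}$ for an integer $l\ge0$. Then $x=x^k(b)$ has an $\varepsilon$-certificate $(v(x),V(x),\lambda)$ for $(P_b)$ with*
$$
\varepsilon^2=\kappa\big(F_k(b)-F_k(b+s)\big),\qquad\|\lambda\|_1\le\frac{F_k(b)-F_k(b+s)}{\gamma s}.
$$

*(iii) If $2^kb\ge1$, then $x=x^k(b)$ also has an $\varepsilon$-certificate $(v(x),V(x),\lambda')$ for $(P_b)$ with $\varepsilon^2=\kappa(F_k(b)-F_{k+1}(b))$.*

*Proof.* By induction, every base point for the entry $(k,m)$ belongs to $\Phi((m-1)2^{-k})$. So Lemma 3.5 applies. It shows that $x_{k,m}\in\Phi(m2^{-k})$, and that $f(x_{k,m})$ is at most the value of $f$ at each base point.

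(i) The point $x_{k,m-1}$ is a base point for $(k,m)$, which gives monotonicity in $b$. If $m_{k+1}(b)\ge1$, then $x^k(b)$ is a base point for $x^{k+1}(b)$ by (8). Otherwise both points equal $x^0$. This gives monotonicity in $k$.

(ii) Let $m=m_k(b)\ge0$. Then $m_k(b+s)=m+2^l$, so $x$ is a base point for the entry $x^k(b+s)$, whose level is $a=m2^{-k}+s$. We have $G(x)\le a-s$ and $b<(m+2)2^{-k}\le a+s$. Step 2 keeps the best result, so
$$
f(x)-f(T(x,a))\le F_k(b)-F_k(b+s).
$$
Now apply Lemma 3.5, noting that an $\varepsilon$-certificate remains one when $\varepsilon$ is increased.

(iii) Argue in the same way with the entry $x^{k+1}(b)$, the level $a=m_{k+1}(b)2^{-k-1}$, and $s=2^{-k-1}$. Here $G(x)\le a-s$ and $b<a+2s$. ∎

### 3.3. Convergence analysis

By Lemma 3.6(i), the limit
$$
F(b):=\lim_{k\to\infty}F_k(b)\in[-\infty,f(x^0)]
$$
exists and is nonincreasing in $b$. It is the value reached by the method, which may exceed the optimal value of $(P_b)$. Let
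$$
\mathcal E:=\{b>0:\ \text{some accumulation point of }\{x^k(b)\}\text{ is not stationary for }(P_b)\}.
$$

**Theorem 3.7.** *Let $\{x^k(b)\}$ be generated by Algorithm RL-ISCA, with $x^0\in\Phi(0)$ and all choices independent of $b$.*

*(i) For every $b>0$, all computed entries satisfy $x\in K$ and $G(x)<b$, and $f(x^{k+1}(b))\le f(x^k(b))$.*

*(ii) Let $b>0$ be arbitrary. Suppose that, along a subsequence, $x^k(b)\to\bar x$ and $V(x^k(b))\to V$ weakly. If some $\hat z\in K$ satisfies $G^i_{\bar x,V}(\hat z)<b$ for all $i$, then $\bar x$ is stationary for $(P_b)$.*

*(iii) The set $\mathcal E$ has Lebesgue measure zero. If $F$ is finite near $b$ and differentiable at $b$, then every accumulation point of $\{x^k(b)\}$ is stationary, with a multiplier satisfying $\|\lambda\|_1\le|F'(b)|/\gamma$. If $f$ is bounded below on $\Phi(\delta)$, then*
$$
\int_0^\delta|F'(b)|\,db\le f(x^0)-\inf_{\Phi(\delta)}f .
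$$

*(iv) Under Assumption 1, $\mathcal E$ is contained in a countable union of sets $E$ with $\operatorname{var}(E)<\infty$. In particular, $\mathcal H^{1/2}(\mathcal E)=0$.*

*Proof.* (i) This follows from Lemma 3.6 and $m_k(b)2^{-k}<b$.

(ii) By continuity, $\bar x\in\Phi(b)$ and $F(b)=f(\bar x)$ is finite. Lemma 3.6(iii) thus gives $\varepsilon_k$-certificates at $x^k(b)$ with $\varepsilon_k\to0$. Call their multipliers $\lambda^k$, and put $z=\hat z$ in (2). Along the subsequence, the term $q$ is bounded, and the coefficients of the $\lambda^k_i$ are eventually below a fixed negative number. Hence $\lambda^k$ is bounded along the subsequence. After a further extraction, Lemma 3.3 gives a $0$-certificate at $\bar x$.

(iii) Let $b^*=\sup(\{0\}\cup\{b>0:F(b)>-\infty\})$. If $b>b^*$, then $f(x^k(b))\to-\infty$ and there is no accumulation point. So $\mathcal E\subset(0,b^*)\cup\{b^*\}$.

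Let $0<b<b^*$, and let $\bar x$ be an accumulation point of $\{x^k(b)\}$. Choose a subsequence along which $x^k(b)\to\bar x$ and $(v(x^k(b)),V(x^k(b)))$ converges weakly to some $(v,V)$. Fix $s=2^{-l}$ with $b+s<b^*$, and put
$$
D(s):=F(b)-F(b+s).
$$
Lemma 3.6(ii) applies with this $s$ for all large $k$, and $F_k(b)-F_k(b+s)\to D(s)$. The multipliers it provides are therefore bounded. By Lemma 3.3, $\bar x$ has an $\varepsilon(s)$-certificate $(v,V,\lambda(s))$ with
$$
\varepsilon(s)^2=\kappa D(s),\qquad\|\lambda(s)\|_1\le\frac{D(s)}{\gamma s}.\tag{9}
$$
The pair $(v,V)$ does not depend on $s$.

If $F$ is differentiable at $b$, then $D(s)/s\to|F'(b)|$ as $s\downarrow0$. Lemma 3.4(i) shows that $\bar x$ is stationary, with the stated bound. By Lemma 2.1, this covers almost every $b\in(0,b^*)$. The integral estimate follows from the same lemma, since $\inf_{\Phi(\delta)}f\le F\le f(x^0)$ on $(0,\delta]$.

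(iv) By (9),
$$
\varepsilon(s)^2\|\lambda(s)\|_1\le\frac\kappa\gamma\cdot\frac{D(s)^2}{s}.
$$
If $D(s)/\sqrt s\to0$ along some sequence $s=2^{-l}\to0$, then $\bar x$ is stationary by Lemma 3.4(ii). Hence each $b\in\mathcal E\cap(0,b^*)$ satisfies $\liminf_l2^{l/2}D(2^{-l})>0$. As $F$ is monotone, there is then an integer $n\ge1$ such that
$$
F(b)-F(b+s)\ge\sqrt s/n\qquad\text{for all }s\in(0,1/n].\tag{10}
$$
Let $J\subset(0,b^*)$ be a compact interval with rational endpoints and length at most $1/n$. Let $E_{n,J}$ be the set of $b\in J$ that satisfy (10). These countably many sets cover $\mathcal E\setminus\{b^*\}$. For $b_1<\dots<b_r$ in $E_{n,J}$,
$$
\sum_j\sqrt{b_{j+1}-b_j}\le n\sum_j\big(F(b_j)-F(b_{j+1})\big)\le n\big(F(\min J)-F(\max J)\big).
$$
Thus $\operatorname{var}(E_{n,J})<\infty$, and Lemma 2.3 completes the proof. ∎

The argument combines with the enumeration of nearly active pieces in [16]. Suppose that $f_2$ and each $h_i$ are maxima of finitely many continuously differentiable convex functions. A *branch* $\pi$ selects one piece from each maximum. It defines a program of the same form, with data $f^\pi\ge f$ and $G^\pi\ge G$, and hence a step $T^\pi$. The branch is *$\theta$-active* at $x$ if each selected piece is within $\theta$ of its maximum at $x$.

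Recall that $\bar x\in\Phi(b)$ is *B-stationary* if $f'(\bar x;w)\ge0$ for every $w$ in the Bouligand tangent cone of $\Phi(b)$ at $\bar x$.

**Corollary 3.8.** *Assume this finite maximum structure and fix $\theta>0$. In Step 2, for each base point $x$ and level $a=m2^{-k}$, add to the results the points $T^\pi(x,a)$ for all branches that are $\theta$-active at $x$ and satisfy $G^\pi(x)<a$. Keep all choices independent of $b$. Then, for almost every $b>0$, every accumulation point of $\{x^k(b)\}$ is B-stationary. Under Assumption 1, the exceptional set is $\mathcal H^{1/2}$-null.*

*Proof.* The added points lie in $\Phi(a)$, so Lemma 3.6 remains valid. Take $b<b^*$, $\bar x$, the subsequence and $s$ as in the proof of Theorem 3.7(iii). Let $\pi$ be $0$-active at $\bar x$.

Along the subsequence, $f^\pi-f$ and $G^\pi-G$ tend to zero at $x=x^k(b)$. Let $a=m_k(b)2^{-k}+s$. For large $k$, the branch $\pi$ is $\theta$-active at $x$, $G^\pi(x)\le a-s/2$, and $b\le a$. Since $f^\pi\ge f$,
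$$
f^\pi(x)-f^\pi(T^\pi(x,a))\le F_k(b)-F_k(b+s)+o(1).
$$
Lemmas 3.5 and 3.3, applied to the branch, give (9) for that branch with the bound on $\|\lambda(s)\|_1$ doubled. The proofs of (iii) and (iv) then show that, for $b$ outside a set of the stated size, every accumulation point $\bar x$ is stationary for each branch that is $0$-active at $\bar x$.

Given a tangent vector $w$, choose a $0$-active branch whose pieces attain $f_2'(\bar x;w)$ and all $h_i'(\bar x;w)$. Its stationarity gives $f'(\bar x;w)+\sum_i\lambda_iG_i'(\bar x;w)\ge0$. If $\lambda_i>0$, then $G_i(\bar x)=b$, and so $G_i'(\bar x;w)\le0$ by local Lipschitz continuity. Hence $f'(\bar x;w)\ge0$. ∎

We return to Algorithm RL-ISCA as stated, and give a quantitative form of Theorem 3.7(iii).

**Theorem 3.9.** *Let $\delta\in(0,1]$ and $\eta\in(0,1)$, and suppose that $\Gamma:=f(x^0)-\inf_{\Phi(\delta)}f$ is finite. Let $k$ satisfy $N:=2^k\delta\ge1/\eta$. For all $b\in(0,\delta]$ outside a set of measure at most $2\eta\delta$, the point $x^k(b)$ is $\varepsilon$-stationary for $(P_b)$ with*
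$$
\varepsilon^2=\frac{\kappa\Gamma}{\eta N},\qquad\|\lambda\|_1\le\frac{\Gamma}{\gamma\eta\delta}.\tag{11}
$$
*Computing this point takes at most $2N(2+\log_2N)$ convex subproblems.*

*Proof.* Put $\tau=2^{-k}=\delta/N\le\eta\delta$. For integers $1\le m\le N$, let $D_m=f(x_{k,m-1})-f(x_{k,m})$. These numbers are nonnegative and their sum is at most $\Gamma$. So at most $\eta N$ of them exceed $\Gamma/(\eta N)$. Discard the corresponding intervals $[m\tau,(m+1)\tau)$, and also $(0,\tau)$. Their total length is at most $2\eta\delta$.

Every remaining $b\in(0,\delta]$ lies in an interval $[m\tau,(m+1)\tau)$ with
$$
F_k(b)-F_k(b+\tau)=D_m\le\Gamma/(\eta N).
$$
Lemma 3.6(ii) with $s=\tau$ gives (11). Finally, round $j\le k$ computes at most $2^j\delta$ entries, and each entry needs at most $2+\log_2N$ subproblems. ∎

For fixed $\eta$, the work is $O(\varepsilon^{-2}\log(1/\varepsilon))$. The bounds involve neither the dimension, nor $p$, nor a Slater margin. Since the multiplier bound does not depend on $\varepsilon$, the same order holds for the unscaled residual in the smooth case (3). The power $\varepsilon^{-2}$ is already necessary, in high dimension, for first-order methods on smooth unconstrained problems [8].

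### 3.4. Implementation issues

(i) *The starting point.* The exceptional set depends on $x^0$ and on the rule used in $T$. A countable union of null sets is null, so one exceptional set serves any countable family of starting points and rules. In $\mathbb R^n$, for instance, it serves all rational points of $\Phi(0)$ at once.

(ii) *Storage.* Round $k$ needs only rows $k-1$ and $k$ of the table, but the row length roughly doubles in each round. For a prescribed accuracy no table is needed. The proof of Theorem 3.9 uses only the base point $x_{k,m-1}$, so (11) also holds for the single sweep $x_m=T(x_{m-1},m2^{-k})$, $x_0=x^0$. This sweep stores one point and solves at most $N$ subproblems. The other base points serve to obtain Theorem 3.7 for *every* accumulation point.

(iii) *Scope.* Like [11, Theorem 3.7], Theorem 3.7 does not assert that accumulation points exist or that the whole sequence converges. They exist if $\mathcal X$ is finite dimensional and $\{x\in\Phi(b):f(x)\le f(x^0)\}$ is bounded. The levels approach $b$ slowly relative to the work done, so ISCA may be much faster when Slater's condition is known to hold. We do not know whether the null set in Theorem 3.7(iii) can be reduced without Assumption 1.

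## 4. Examples

The first example shows that Theorem 3.7(iii) is false for the original method. The second shows that Theorem 3.7(iv) is sharp.

### 4.1. Failure of ISCA on an interval of levels

Whitney [19] constructed a $C^2$ function $W$ on $\mathbb R^3$ that is nonconstant on an arc of critical points. After affine changes of the variable and of the value, the arc lies in the unit ball and $W$ maps it onto $[0,1]$. After multiplication by a smooth cutoff equal to $1$ near the arc, $\nabla W$ is Lipschitz with some constant $L_W$.

Regard $W$ as a function on $\mathbb R^4$ that does not depend on the last coordinate, and lift the arc to the unit sphere. We obtain a compact set $C\subset\mathbb R^4$ with
$$
\|c\|=1\ \text{ and }\ \nabla W(c)=0\quad(c\in C),\qquad W(C)=[0,1].
$$

**Example 1.** Let $x=(u,z,t)\in\mathbb R\times\mathbb R^4\times\mathbb R$, $K=\{t\ge-1\}$, $f_1=0$, and
$$
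f_0=\tfrac12u^2+\tfrac12\|z\|^2+t,\qquad
f_2=\max\Big\{u,\ \max_{c\in C}\big[(W(c)+2)u-\tfrac12W(c)^2+\langle c,z\rangle\big]\Big\}.
$$
The constraints are $u\le b$ and $W(z)-t^2\le b$, with
$$
g_1=u,\quad h_1=0,\qquad g_2=\tfrac{L_W}2\|z\|^2,\quad h_2=g_2-W(z)+t^2 .
$$
These four functions are convex, and Assumption 1 holds.

Run ISCA at a fixed level $b\in(0,1]$, with $M=I$, $\alpha^0=1$, $\sigma\le\frac12$ and exact subproblems. As $v=(v_u,v_z,0)$, take the gradient of any affine function that attains the maximum in $f_2$. Exact solutions satisfy $\Delta\le-\|d\|^2$, and $L=1$, so the unit step is always accepted. The next iterate is therefore the projection of $(v_u,v_z,t_k-1)$ onto the subset of $K$ defined by $u\le b$ and
$$
W(z_k)+\langle\nabla W(z_k),z-z_k\rangle+\tfrac{L_W}2\|z-z_k\|^2+t_k^2-2t_kt\le b.\tag{12}
$$
Start at $x^0=(-1,0,t_0)$. Choose $t_0\ge4$ so large that the left side of (12) is negative whenever $z_k=0$, $\|z\|\le1$, $t_k\ge t_0-1$ and $t=t_k-1$. Then $x^0\in\Phi(0)$, and $x^0$ does not depend on $b$.

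At $x^0$, the maximum in $f_2$ is attained only by $u$. Hence $x^1=(b,0,t_0-1)$.

At $u=b$, the expression in square brackets equals
$$
2b+\tfrac12b^2-\tfrac12(W(c)-b)^2+\langle c,z\rangle .\tag{13}
$$
At $x^1$, the maximum in $f_2$ is thus attained exactly by the $c\in C$ with $W(c)=b$. Let $\bar c$ be the one selected. Then $x^2=(b,\bar c,t_0-2)$.

For $z=\bar c$, the unique maximizer of (13) is $c=\bar c$, because $C$ lies on the unit sphere. With $z_k=\bar c$, inequality (12) becomes $\frac{L_W}2\|z-\bar c\|^2+t_k^2-2t_kt\le0$. By induction,
$$
x^{k+1}=\big(b,\ \bar c,\ \max\{t_k-1,\ t_k/2\}\big),\qquad k\ge2 .
$$
So $x^k\to(b,\bar c,0)$. At this point, every vector on the right side of (1) has last component $1$. Hence **ISCA converges to a nonstationary point for every $b\in(0,1]$.**

On the other hand, $f$ is coercive on $K$. From the same starting point, the outputs of RL-ISCA are therefore bounded. By Theorem 3.7(iv), all their accumulation points are stationary for every $b>0$ outside an $\mathcal H^{1/2}$-null set.

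### 4.2. Sharpness of the exceptional set

**Example 2.** Let $E\subset(0,\infty)$ be any nonempty compact set with $\operatorname{var}(E)<\infty$. In the spirit of [2], put
$$
\psi(s)=\sqrt{\operatorname{dist}(s,E)},\qquad\phi(b)=\int_0^b\frac{ds}{\psi(s)} .
$$
The integral over a gap of length $\ell$ is $2\sqrt{2\ell}$, and the integral diverges at $\pm\infty$. By Lemma 2.3, $\phi$ is an increasing homeomorphism of $\mathbb R$. Let $G=\phi^{-1}$.

For $e\in E$ we have $\psi(s)\le\sqrt{|s-e|}$, and hence
$$
|\phi(b)-\phi(e)|\ge2\sqrt{|b-e|}\ge2\psi(b).\tag{14}
$$
The first inequality gives $G'=0$ on $\phi(E)$. Thus $G'=\psi\circ G$ on all of $\mathbb R$.

We claim that $|\psi(b)-\psi(b')|\le\frac12|\phi(b)-\phi(b')|$. If a point of $E$ lies between $b$ and $b'$, this follows from (14). Otherwise it follows by integrating $|\psi'|\le\frac12\phi'$. So $G'$ is $\frac12$-Lipschitz, and $G=g-h$ with the convex functions $g(x)=x^2/4$ and $h=g-G$.

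Consider
$$
\min\ -x\quad\text{s.t.}\quad G(x)\le b,\ \ x\in\mathbb R,
$$
with $x^0=0$. Assumption 1 holds. Stationarity requires $G(x)=b$ and $\lambda G'(x)=1$. Hence, for $b\in E$, the problem has no stationary point at all, and no method can find one. The outputs of RL-ISCA lie in $[0,\phi(b)]$ and so have accumulation points. Therefore $E\subset\mathcal E$.

For instance, let $E\subset[1,2]$ be the symmetric Cantor set whose $n$th stage consists of $2^n$ intervals of length $4^{-n}(n+1)^{-4}$. It is a null set of Hausdorff dimension $\frac12$. By subadditivity of the square root,
$$
\operatorname{var}(E)\le\sum_j\sqrt{\ell_j}\le\sum_{n\ge0}(n+1)^{-2}<\infty .
$$
Thus the exponent $\frac12$ in Theorem 3.7(iv) cannot be lowered.

Finally, for $b\notin E$ the unique multiplier is $\lambda(b)=\phi'(b)$, and
$$
\int_0^\delta\lambda(b)\,db=\phi(\delta)=f(x^0)-\inf_{\Phi(\delta)}f .
$$
The integral bound on the multipliers given by Theorem 3.7(iii) is therefore sharp up to the factor $1/\gamma$.
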